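\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\bPhi}{\overline{\Phi}}

\begin{document}

\title[Directional replicability in a majority of studies]{Directional replicability in a majority of studies: no combining function needs the factor of two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
To claim that an effect has the same sign in at least $r$ of $n$ independent studies, one usually combines one-sided $p$-values in each direction and doubles the smaller result. For $r>(n+1)/2$, the doubling is known to be unnecessary with the Bonferroni and \v{S}id\'ak methods. We prove that, for normal estimators and all levels up to $0.1$, it is unnecessary with every symmetric monotone combining function, including those of Fisher, Simes and Stouffer, whatever the number of studies. This range of $r$ cannot be enlarged. Within it, both $r$ and the sign can be chosen from the data at no cost. For smaller $r$, we find the optimal correction factor over all combining functions as the level tends to zero.
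\end{abstract}
\maketitle

\section{Introduction}

A finding is more convincing when several studies support it, and when they agree on its direction. Partial conjunction tests give this idea a formal meaning and are a standard tool of replicability analysis; see \citet{bogomolov2023} for a review.

Let $\theta=(\theta_1,\ldots,\theta_n)$ collect the effects in $n$ studies, and write $n^+$ and $n^-$ for the numbers of its positive and negative components. The one-sided partial conjunction hypotheses are $H^+_{r/n}:n^+<r$ and $H^-_{r/n}:n^-<r$. Their intersection
$$
H_{r/n}:\ n^+<r \ \text{ and }\ n^-<r
$$
is the null hypothesis of directional replicability, and $\Theta_0$ denotes the set on which it holds. Unless stated otherwise, we observe independent standardized estimators $T_i\sim N(\theta_i,1)$. The right- and left-sided $p$-values are $p_i=\bPhi(T_i)$ and $q_i=1-p_i$, where $\Phi$ is the standard normal distribution function and $\bPhi=1-\Phi$. Throughout,
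$$
m=n-r+1,
$$
and $U_1,U_2,\ldots$ are independent and uniform on $[0,1]$.

\begin{definition}
A combining function is a symmetric, coordinatewise non-decreasing Borel function $f:[0,1]^m\to[0,1]$ such that $\pr\{f(U_1,\ldots,U_m)\le\alpha\}\le\alpha$ for all $\alpha\in(0,1)$. Its partial conjunction $p$-values are
$$
p^+_{r/n}=\max_{|S|=m}f(p_S)=f(p_{(r)},\ldots,p_{(n)}),\qquad p^-_{r/n}=\max_{|S|=m}f(q_S).
$$
\end{definition}

These $p$-values are valid for $H^+_{r/n}$ and $H^-_{r/n}$ \citep{benjamini2008}. The definition covers the methods of Bonferroni, \v{S}id\'ak, Simes, Fisher, Stouffer, Pearson and Edgington, truncated products, the Cauchy combination, and Wilkinson's function $f(u)=(\max_iu_i)^m$.

The usual $p$-value for $H_{r/n}$ is $2\min\{p^+_{r/n},p^-_{r/n}\}$ \citep{owen2009,jaljuli2023}. \citet{heller2024} condition on the observed signs, and double the individual $p$-values instead. For $r=n$, it follows from \citet{sasabuchi1980} and \citet{berger1989} that no doubling is needed. \citet{djordjilovic2026} extended this to $r>(n+1)/2$ for the Bonferroni and \v{S}id\'ak methods, and asked whether it holds for Simes and Fisher. Their argument uses the fact that the test only counts how many $p$-values fall below a threshold.

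We show that the choice of combining function plays no role when $r>(n+1)/2$. The quantities of interest are
$$
c(\theta)=\pr_\theta\bigl(\min\{p^+_{r/n},p^-_{r/n}\}\le\alpha\bigr),\qquad \bar c=\sup_{\theta\in\Theta_0}c(\theta),
$$
the rejection probability and the size of the test without doubling.

\section{Arbitrary combining functions when $r$ is large}

\begin{theorem}\label{main}
Let $(n+1)/2<r\le n$ and $\alpha\le0.1$. For every combining function and every $\theta\in\Theta_0$,
$$
\pr_\theta(p^+_{r/n}\le\alpha)+\pr_\theta(p^-_{r/n}\le\alpha)\le\alpha .
$$
In particular, $\bar c\le\alpha$. The two directions may use different combining functions.
\end{theorem}

The proof rests on a bound for the one-sided error that does not involve $f$. Define $L_m$ and $\psi$ by
$$
\Phi(L_m)^m=0.1,\qquad \psi(x)=\min\{1,2(1-x)\}.
$$

\begin{proposition}\label{envelope}
Let $1\le r\le n$ and $\alpha\le0.1$, and let $I$ be a set of $m$ indices with $\theta_i\le0$. For every combining function,
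$$
\pr_\theta(p^+_{r/n}\le\alpha)\le\alpha\;\psi\Bigl\{\prod_{i\in I}\Phi(L_m-\theta_i)\Bigr\}\prod_{j\notin I}\Phi\{L_m+\max(\theta_j,0)\}.
$$
The same holds for $p^-_{r/n}$ with $\theta$ replaced by $-\theta$.
\end{proposition}

The factor $\psi$ measures how conservative the test becomes when null effects are strictly negative. The last product measures how conservative it becomes when the other effects are finite. Reversing the direction exchanges these two roles.

\begin{proof}[Proof of Theorem \ref{main}]
The condition on $r$ means that $n\ge2m$. Let $I$ and $J$ be disjoint sets indexing the $m$ smallest and the $m$ largest components of $\theta$. As $\theta\in\Theta_0$, we have $\theta_i\le0$ on $I$ and $\theta_j\ge0$ on $J$. Put $x=\prod_{i\in I}\Phi(L_m-\theta_i)$ and $y=\prod_{j\in J}\Phi(L_m+\theta_j)$. By Proposition \ref{envelope}, the two probabilities are at most $\alpha\psi(x)y$ and $\alpha\psi(y)x$. It remains to check that
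\begin{equation}\label{psi}
\psi(x)y+\psi(y)x\le1,\qquad x,y\in[0,1].
\end{equation}
Assume $x\le y$. If $y\le1/2$, the left-hand side is $x+y$. If $x\le1/2\le y$, it is $y+2x(1-y)$. If $x\ge1/2$, it is $1-(2x-1)(2y-1)$. In each case it is at most one.
\end{proof}

To prove Proposition \ref{envelope}, we start with two lemmas that do not require normality. The first shows that Wilkinson's function is the least conservative one everywhere on the boundary of $H^+_{r/n}$.

\begin{lemma}\label{wilkinson}
Let $p_1,\ldots,p_n$ be independent. Suppose that those in a set $I$ of size $m$ are uniform, and that the others have non-increasing densities on $(0,1)$. Then
$$
\pr(p^+_{r/n}\le\alpha)\le\alpha\prod_{j\notin I}\pr(p_j\le\alpha^{1/m}),
$$
with equality for Wilkinson's function.
\end{lemma}

\begin{proof}
Put $s=\alpha^{1/m}$. A non-increasing density is a mixture of uniform densities on intervals $[0,v]$, and both sides are linear in the law of each $p_j$. We may thus assume that $p_j$ is uniform on $[0,v_j]$, with $v_j=1$ on $I$. Let $K=\{j:v_j>s\}\supset I$. The set $\{f\le\alpha\}$ has volume at most $s^m$, so for $S\subset K$ with $|S|=m$,
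$$
\pr\{f(p_S)\le\alpha\}\le\prod_{j\in S}(s/v_j).
$$
The generalized H\"older inequality of \citet{finner1992} states that if events $E_S$ are determined by subsets $S$ of a family of independent variables, and each variable belongs to exactly $d$ of the subsets, then $\pr(\bigcap_SE_S)\le\prod_S\pr(E_S)^{1/d}$. Applied to all subsets of $K$ of size $m$, it gives
$$
\pr(p^+_{r/n}\le\alpha)\le\prod_{j\in K}(s/v_j)=\alpha\prod_{j\notin I}\min(1,s/v_j),
$$
which is the claim. Wilkinson's test rejects exactly when all $n$ $p$-values are at most $s$, so it attains the bound.
\end{proof}

We call a set increasing or decreasing if its indicator is coordinatewise non-decreasing or non-increasing, and we write $|D|$ for the volume of $D$. We use the inequality of \citet{harris1960}: a non-decreasing and a non-increasing function of independent variables have non-positive covariance.

\begin{lemma}\label{harris}
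Let $p=(p_1,\ldots,p_m)$ have independent components with non-decreasing densities on $(0,1)$, and let $D\subset[0,1]^m$ be symmetric and decreasing. For $u\in(0,1)$,
$$
\pr(p\in D,\ \min_ip_i\le u)\le|D|\,\frac{\pr(\min_ip_i\le u)}{1-(1-u)^m}.
$$
\end{lemma}

\begin{proof}
Let $w$ be the density of $p$ averaged over permutations of its arguments. It is symmetric and non-decreasing, and it assigns the same probabilities as the density of $p$ to symmetric sets. Put $U=(U_1,\ldots,U_m)$ and $C=\{\min_iU_i\le u\}$. Given $C$, the vector $U$ is distributed, up to a permutation, as $\{M,M+(1-M)U_2,\ldots,M+(1-M)U_m\}$, where $M$ has the conditional law of the minimum and is independent of the $U_i$. This is a non-decreasing function of independent variables. Hence
$$
E\{1_D(U)w(U)\mid C\}\le\pr(U\in D\mid C)\,E\{w(U)\mid C\}\le\frac{|D|}{\pr(C)}E\{w(U)\mid C\}.
$$
Multiplying by $\pr(C)=1-(1-u)^m$ gives the result.
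\end{proof}

\begin{proof}[Proof of Proposition \ref{envelope}]
Write $L=L_m$ and $W=\prod_{i\in I}\Phi(L-\theta_i)=\pr_\theta(\max_IT_i\le L)$. We first show that every symmetric decreasing $D\subset[0,1]^m$ with $|D|\le0.1$ satisfies
\begin{equation}\label{shrink}
\pr_\theta(p_I\in D)\le|D|\,\psi(W).
\end{equation}
The bound $|D|$ follows from stochastic ordering. For the other bound, write the event as $\{T_I\in A\}$, with $A$ symmetric and increasing. Lemma \ref{harris} with $u=\bPhi(L)$ gives
$$
\pr_\theta(T_I\in A,\ \max\nolimits_IT_i>L)\le|D|(1-W)/0.9 .
$$
Let $B=\{z:z\wedge L\in A\}\subset A$, where $z\wedge L$ has components $\min(z_i,L)$. Proposition \ref{threshold} in the Supplementary material gives $\pr_\theta(T_I\in B)\le\frac34|D|\log(1/W)$. The sets $A$ and $B$ agree on $\{\max_iz_i\le L\}$, so Harris's inequality yields
$$
\pr_\theta(T_I\in A,\ \max\nolimits_IT_i\le L)\le W\,\pr_\theta(T_I\in B)\le\tfrac34|D|\,W\log(1/W)\le\tfrac34|D|(1-W).
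$$
Since $1/0.9+3/4<2$, this proves \eqref{shrink}.

Now fix the $p$-values outside $I$. The values of $p_I$ for which $p^+_{r/n}\le\alpha$ form a symmetric decreasing subset of $\{f\le\alpha\}$, so \eqref{shrink} applies. Averaging over the $p$-values outside $I$, we get
$$
\pr_\theta(p^+_{r/n}\le\alpha)\le\psi(W)\,\pr_{\theta'}(p^+_{r/n}\le\alpha),
$$
where $\theta'$ is $\theta$ with the components in $I$ set to zero. Setting the remaining negative components to zero can only increase the last probability. Lemma \ref{wilkinson} then applies, and for $\theta_j\ge0$ we have $\pr(p_j\le\alpha^{1/m})\le\pr\{p_j\le\Phi(L)\}=\Phi(L+\theta_j)$.
\end{proof}

Normality was needed only for Proposition \ref{threshold}. Many other statistics, including $t$-statistics, have monotone likelihood ratio and therefore satisfy the following condition.

\smallskip
\noindent(M)\quad The $p_i$ are independent, and $p_i$ has a density on $(0,1)$ that is non-decreasing if $\theta_i\le0$ and non-increasing if $\theta_i\ge0$.
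\smallskip

The next result determines how much of Theorem \ref{main} survives under (M) alone.

\begin{theorem}\label{mlr}
Let $(n+1)/2<r\le n$ and $\alpha\in(0,1)$. The test without doubling has level $\alpha$ for all combining functions and all models satisfying \textup{(M)} if and only if $\alpha\le2^{-m}$.
\end{theorem}

\begin{proof}
Put $s=\alpha^{1/m}$ and suppose that $s\le1/2$. Take $I$ and $J$ as in the proof of Theorem \ref{main}, and put $x=\prod_{i\in I}\pr(q_i\le s)$ and $y=\prod_{j\in J}\pr(p_j\le s)$. If $D$ is symmetric and decreasing with $|D|\le s^m$, each of its points has a coordinate at most $s$, hence at most $1-s$. Lemma \ref{harris} with $u=1-s$ gives $\pr(p_I\in D)\le|D|(1-x)/(1-\alpha)$. As $\alpha\le1/2$, \eqref{shrink} holds with $x$ in place of $W$. Conditioning and Lemma \ref{wilkinson} give $\pr(p^+_{r/n}\le\alpha)\le\alpha\psi(x)y$ as before. The other direction is symmetric, and \eqref{psi} applies.

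If $s>1/2$, use Wilkinson's function. Let $m$ of the $p_i$ be uniform on $[0,1]$, and the other $r-1$ uniform on $[0,s]$. Then $\pr(p^+_{r/n}\le\alpha)=\alpha$. With positive probability, all $p_i$ exceed $1-s$ and one of them exceeds $s$. On this event $p^-_{r/n}\le\alpha<p^+_{r/n}$, so the rejection probability exceeds $\alpha$.
\end{proof}

Thus (M) suffices for $m\le4$ at level $0.05$, and for $m\le24$ at level $5\times10^{-8}$. A result for all $m$, such as Theorem \ref{main}, must use more than monotone likelihood ratio.

\begin{remark}
Some restriction on $\alpha$ is needed in Theorem \ref{main}. For $n=r=2$, $f(u)=u$ and $1/2<\alpha<1$, we have $c(0)=2\alpha^2-(2\alpha-1)^2>\alpha$. To obtain a $p$-value valid at all levels, report $\min\{p^+_{r/n},p^-_{r/n}\}$ when it is at most $0.1$, and double it otherwise.
\end{remark}

\section{Arbitrary combining functions when $r$ is small}

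We return to normal estimators. Fisher's method shows that the condition on $r$ in Theorem \ref{main} is necessary.

\begin{proposition}\label{fisher}
If $r\le(n+1)/2$, Fisher's combining function has $\bar c>\alpha$ for every $\alpha\in(0,1)$.
\end{proposition}

\begin{proof}
Let $r-1$ components of $\theta$ equal $b>0$ and let the other $m$ be zero. As $b\to\infty$, $\pr_\theta(p^+_{r/n}\le\alpha)\to\alpha$. Consider the event that $q_i\le\epsilon$ for all $m$ null studies. Its probability is $\epsilon^m$ for every $b$. Since $m>r-1$, every set of $m$ studies contains a null one, so on this event every product of $m$ of the $q_i$ is at most $\epsilon$. Also $p^+_{r/n}\ge f(1-\epsilon,\ldots,1-\epsilon)$. For small $\epsilon$, the event therefore implies $p^-_{r/n}\le\alpha<p^+_{r/n}$, and $\bar c\ge\alpha+\epsilon^m$.
\end{proof}

The correction that is needed can still be much smaller than two. Let $N=n-2r+2$, the least possible number of zero effects under $H_{r/n}$.

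\begin{theorem}\label{small}
Let $2\le r\le(n+1)/2$.
\begin{enumerate}
\item[(i)] For $\alpha\le0.1$ and every combining function, $\bar c\le10^{N/m}\alpha$.
\item[(ii)] For fixed $n$ and $r$, with the supremum taken over all combining functions,
$$
\lim_{\alpha\to0}\ \sup_f\ \frac{\bar c}{\alpha}=\max\Bigl\{1,\frac{2(n-2r+2)}{n-r+1}\Bigr\}.
$$
\item[(iii)] For fixed $n$ and $r$, the methods of Fisher and Stouffer have $\bar c/\alpha\to1$ as $\alpha\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $\theta\in\Theta_0$, let $I$ and $J$ be disjoint sets indexing the $r-1$ smallest and the $r-1$ largest components. Then $\theta_i\le0$ on $I$, $\theta_j\ge0$ on $J$, and the other $N$ components vanish.

Put $x=\prod_{i\in I}\Phi(L_m-\theta_i)$, $y=\prod_{j\in J}\Phi(L_m+\theta_j)$ and $\beta=10^{-N/m}$. Proposition \ref{envelope} gives $c(\theta)\le\alpha\{\psi(\beta x)y+\psi(\beta y)x\}$, which is at most $\alpha/\beta$ by \eqref{psi}. This proves (i).

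Next, put $s=\alpha^{1/m}$ and $\delta=\pr\{f(U_1,\ldots,U_N,V_1,\ldots,V_{r-1})\le\alpha\}$, where the $V_i$ are uniform on $[1/2,1]$ and all variables are independent. We claim that
\begin{equation}\label{delta}
\bar c\le\max\{2\delta,\ \alpha(1+2s)\}.
\end{equation}
Mark indices independently, each $i\in I$ with probability $w_i=2\,\pr_\theta(p_i\le1/2)$ and each $j\in J$ with probability $w_j=2\,\pr_\theta(q_j\le1/2)$. For $i\in I$, the distribution function of $p_i$ is convex. Hence $p_i$ is stochastically at least as large as a variable that is uniform on $[0,1]$ if $i$ is marked, and uniform on $[1/2,1]$ otherwise. Convexity also gives $\pr_\theta(q_i>u)\ge w_i(1-u)$ for $u\le1/2$. Hence $q_i$ is stochastically at least as large as a variable that is uniform on $[0,1/2]$ if $i$ is marked, and zero otherwise. The same holds on $J$ with $p$ and $q$ exchanged.

Substituting these variables can only increase each one-sided rejection probability. Now condition on the marks. The probability of rejecting in the positive direction is always at most $\alpha$, and it is at most $\delta$ if $I$ has no mark. If some $j\in J$ is marked, it is at most $2s\alpha$. To see this, lower the $p$-values in $I$ to uniform ones and apply Lemma \ref{wilkinson} to study $j$ and the $m$ studies outside $J$. The negative direction is symmetric. The sum of the two probabilities is thus at most $2\delta$ if there is no mark, and at most $\alpha+2s\alpha$ otherwise. This proves \eqref{delta}.

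Every point of $\{f\le\alpha\}$ has a coordinate at most $s$. For $s\le1/2$, Lemma \ref{harris} with $u=s$ therefore gives
$$
\frac{\delta}{\alpha}\le\frac{1-(1-s)^N}{1-(1-s)^m},
$$
and the right-hand side tends to $N/m$. This is the upper bound in (ii). The Bonferroni method attains it at the two configurations considered by \citet{djordjilovic2026}. With $\theta_J\to\infty$ and $\theta_I=0$, the limit of $c(\theta)$ is at least $1-(1-\alpha/m)^m$. With $\theta_J\to\infty$ and $\theta_I\to-\infty$, it is $1-(1-2\alpha/m)^N$.

For Fisher's method, with $\pr(\chi^2_{2m}\ge t)=\alpha$, we have $\delta\le\pr\{\chi^2_{2N}\ge t-2(r-1)\log2\}$. For Stouffer's, with $\bPhi(z)=\alpha$, we have $\delta\le\bPhi\{z(m/N)^{1/2}\}$. Both bounds are $o(\alpha)$ because $N<m$. Letting $\theta_J\to\infty$ with $\theta_I=0$ shows that $\bar c\ge\alpha$ for both methods, so (iii) follows from \eqref{delta}.
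\end{proof}

\section{Data adaptive choice of $r$ and of the sign}

Let $n\ge2$, and let $k$ be the smallest integer above $(n+1)/2$. Test $H^+_{k/n},H^+_{(k+1)/n},\ldots$ in order at level $\alpha$, stopping at the first hypothesis that is not rejected. Let $l^+$ be the last value of $r$ rejected, or zero if there is none. Define $l^-$ in the same way, again at level $\alpha$. Each test may use its own prespecified combining function.

By Theorem \ref{main}, $\max(l^+,l^-)$ is a lower confidence bound for $\max(n^+,n^-)$ whenever the latter is below $k$. \citet{djordjilovic2026} used sequential Bonferroni tests to bound $\max(n^+,n^-)$. The following result holds for all $\theta$ and also attaches a sign to the bound.

\begin{theorem}\label{adaptive}
For $\alpha\le0.1$ and every $\theta\in\mathbb R^n$,
$$
\pr_\theta(l^+\le n^+\ \text{and}\ l^-\le n^-)\ge1-\alpha .
$$
\end{theorem}

\begin{proof}
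If $n^+<k$ and $n^-<k$, apply Theorem \ref{main} with $r=k$. Otherwise we may assume that $n^+\ge k$, so that $n^-<k$. An error then requires $p^-_{k/n}\le\alpha$, or else $n^+<n$ and $p^+_{(n^++1)/n}\le\alpha$. The case $n^+=n$ is immediate.

For $n^+<n$, put $m=n-k+1$ and $m'=n-n^+$, so that $m'<m\le n/2$ and $L_{m'}<L_m$. Let $I$ index the $m'$ non-positive effects, and let $J$ index any $m$ positive ones. Put $x=\prod_{i\in I}\Phi(L_{m'}-\theta_i)$ and $y=\prod_{j\in J}\Phi(L_m+\theta_j)$. Proposition \ref{envelope} gives
$$
\pr_\theta(p^+_{(n^++1)/n}\le\alpha)\le\alpha\psi(x)y,\qquad
\pr_\theta(p^-_{k/n}\le\alpha)\le\alpha\psi(y)\,\Phi(L_m)^{n^+-m}\prod_{i\in I}\Phi(L_m-\theta_i).
$$
Since $\Phi$ is log-concave, $\Phi(L_m+a)/\Phi(L_{m'}+a)$ decreases in $a$. Hence
$$
\Phi(L_m)^{n^+-m}\prod_{i\in I}\Phi(L_m-\theta_i)\le x\,\frac{\Phi(L_m)^{n-m}}{\Phi(L_{m'})^{m'}}\le x,
$$
where the last step uses $n-m\ge m$. Inequality \eqref{psi} completes the proof.
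\end{proof}

\section{Discussion}

For normal estimators and conventional levels, Theorem \ref{main} and Proposition \ref{fisher} show that the factor of two can be dropped for all combining functions if and only if $r>(n+1)/2$. In this range, the combining function can be chosen for its power alone. The directional test rejects whenever the one-sided test of an analyst who knew the direction in advance would reject. Reporting that direction is also safe: if $n^+\ge r$, then $H^-_{r/n}$ is true, so a Type III error has probability at most $\alpha$.

When many features are studied, procedures that only need valid $p$-values can be applied to the undoubled minima at levels up to $0.1$. These include the Holm procedure and, for independent features, the Benjamini--Hochberg procedure. Adaptive filtering \citep{wang2022} needs a conditional form of validity, which we have not examined.

The constant $0.1$ comes from our proof of Proposition \ref{threshold}. We do not know whether Theorem \ref{main} holds for all $\alpha\le1/2$. Weighted combinations and dependent studies are not covered, since the proofs use both symmetry and independence.

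\appendix
\section{Supplementary material}

Let $Z$ be a standard normal vector in $\mathbb R^m$ and write $L=L_m$.

\begin{proposition}\label{threshold}
Let $B\subset\mathbb R^m$ be symmetric and increasing, with $\pr(Z\in B)\le0.1$. Suppose that $z\in B$ if and only if $z\wedge L\in B$. Then for every $a\in[0,\infty)^m$, with $W=\prod_i\Phi(L+a_i)$,
$$
\pr(Z-a\in B)\le\tfrac34\log(1/W)\,\pr(Z\in B).
$$
\end{proposition}

This is a sharp threshold inequality. \citet{keller2012} showed that under a common shift, the probability of a symmetric increasing set decays at a rate of order $(\log m)^{1/2}$, up to an unspecified constant. That is not enough here, since we must match the decay of $\bPhi(L+a)$ for all $m$ and all shifts.

Let $\varphi$ be the standard normal density, $h=\varphi/\bPhi$ its hazard rate, and $\lambda=-\log\bPhi$. Then $\lambda'=h$ and $(\log h)'(t)=h(t)-t$. Moreover, $h$ is convex and $0<h'<1$ \citep{sampford1953}, so $h(t)-t$ is decreasing. On $[0,1]$ define
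$$
g(u)=\varphi\{\Phi^{-1}(u)\},\quad \eta(u)=-u\log u-(1-u)\log(1-u),\quad G(u)=\eta(u)+u(1-u).
$$
These three functions vanish at $0$ and $1$ and are symmetric about $1/2$.

The first lemma reduces the problem to equal shifts. It adapts the pairwise comparison of \citet{proschan1976}.

\begin{lemma}\label{equal}
In the setting of Proposition \ref{threshold}, define $\bar a\ge0$ by $\Phi(L+\bar a)^m=W$. Then $\pr(Z-a\in B)\le\pr(Z-\bar a\mathbf 1\in B)$, where $\mathbf 1=(1,\ldots,1)$.
\end{lemma}

\begin{proof}
Take two coordinates with $a_1\le a_2$. The variable $X_i=Z_i-a_i$ has distribution function $F_i(t)=\Phi(t+a_i)$. Put $\rho_i(t)=F_i'(t)/F_i(t)=h(-t-a_i)$, so that $\rho_1\ge\rho_2$. Let $Y_1,Y_2$ be independent with distribution function $F=(F_1F_2)^{1/2}$. The maxima of the two pairs have the same law. Given that the maximum equals $t$, the probability that $\min(X_1,X_2)\le s$, for $s\le t$, is
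$$
\frac{\rho_1(t)}{\rho_1(t)+\rho_2(t)}\,\frac{F_2(s)}{F_2(t)}+\frac{\rho_2(t)}{\rho_1(t)+\rho_2(t)}\,\frac{F_1(s)}{F_1(t)}.
$$
Since $F_i(s)/F_i(t)=\exp(-\int_s^t\rho_i)$, the larger weight multiplies the larger ratio. The expression is therefore at least the arithmetic mean of the ratios, and so at least their geometric mean $F(s)/F(t)$. The latter is the corresponding probability for $(Y_1,Y_2)$. As $B$ is symmetric and increasing, replacing $(X_1,X_2)$ by $(Y_1,Y_2)$ does not decrease its probability.

Define $b$ by $\Phi(L+b)=F(L)$. For $t\le L$, as $v$ varies, $\log\Phi(t+v)$ is a convex function of $\log\Phi(L+v)$. Indeed, the derivative of the former with respect to the latter is $h(-t-v)/h(-L-v)$, which is non-decreasing in $v$ because $\log h$ is concave. Hence $F(t)\ge\Phi(t+b)$ for $t\le L$, that is, $Y_i\wedge L$ is stochastically at most $(Z_i-b)\wedge L$.

Thus replacing $(a_1,a_2)$ by $(b,b)$ does not decrease the probability of $B$. This operation averages two of the numbers $\log\Phi(L+a_i)$. Applied repeatedly to the largest and the smallest, it makes all $a_i$ converge to $\bar a$. The claim follows by continuity.
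\end{proof}

The second lemma is an inequality for the entropy influences studied by \citet{keller2011}. We follow the martingale method of \citet{rossignol2006} and \citet{falik2007}, using a logarithmic Sobolev inequality on the sphere in place of the one on the discrete cube. This gives the leading constant one, which is what we need.

\begin{lemma}\label{entropy}
Let $\chi$ be the indicator of a symmetric decreasing event in $U=(U_1,\ldots,U_m)$, with variance $V>0$. Put $\xi=E(\chi\mid U_2,\ldots,U_m)$. Then
$$
m\,E\,G(\xi)\ge V\{\log(m/V)-0.08\}.
$$
\end{lemma}

\begin{proof}
Write $\Ent(Y)=E(Y\log Y)-EY\log EY$. Let $X,X'$ be independent and uniform on the unit sphere of $\mathbb R^3$. The inequality of \citet{beckner1992}, as given in \citet[equations (1) and (2)]{frank2020}, states for this sphere that
$$
\Ent\{v(X)^2\}\le2E\frac{\{v(X)-v(X')\}^2}{|X-X'|^2}
$$
for square integrable $v$. The height of $X$ is distributed as $2U_1-1$. Given the heights $z$ and $z'$ of the two points, the mean of $|X-X'|^{-2}$ over their longitudes is
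$$
\tfrac12\{(1-zz')^2-(1-z^2)(1-z'^2)\}^{-1/2}=\frac1{2|z-z'|}.
$$
Restricting to functions of the height gives the case $m=1$ of
\begin{equation}\label{lsi}
\Ent\{v(U)^2\}\le\mathcal E(v):=\frac12\sum_{i=1}^mE\frac{\{v(U)-v(U^{(i)})\}^2}{|U_i-U_i'|},
\end{equation}
where $U^{(i)}$ is $U$ with $U_i$ replaced by an independent copy $U_i'$. The general case follows because entropy under a product measure is at most the sum of the expected coordinatewise entropies \citep[Chapter 5]{ledoux2001}. For $\chi$ itself, monotonicity and symmetry give
$$
\mathcal E(\chi)=mE\int_0^\xi\!\int_\xi^1\frac{du'\,du}{u'-u}=mE\,\eta(\xi).
$$

Let $d_k=E(\chi\mid U_1,\ldots,U_k)-E(\chi\mid U_1,\ldots,U_{k-1})$. Then $\sum_kEd_k^2=V$ and $\sum_k\mathcal E(d_k)=\mathcal E(\chi)$. To see the second identity, fix $i$, $U_i$ and $U_i'$. The differences $d_k(U)-d_k(U^{(i)})$ vanish for $k<i$. For $k\ge i$, they are orthogonal martingale increments in the other variables, with sum $\chi(U)-\chi(U^{(i)})$.

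Let $v_1,\ldots,v_{2m}$ be the positive and negative parts of $d_1,\ldots,d_m$. Then $\sum_jEv_j^2=V$. Also $\sum_j\mathcal E(v_j)\le\mathcal E(\chi)$, since $(x_+-y_+)^2+(x_--y_-)^2\le(x-y)^2$. Put $\sigma=E\{\xi(1-\xi)\}$. Each $d_k$ has mean zero and is a conditional expectation of $\chi-E(\chi\mid U_i,\,i\ne k)$, whose mean absolute value is $2\sigma$. Hence $Ev_j\le\sigma$. For $v\ge0$, Jensen's inequality under the density $v^2/Ev^2$ gives $\Ent(v^2)\ge Ev^2\log\{Ev^2/(Ev)^2\}$. By \eqref{lsi} and the convexity of $x\log x$,
$$
mE\,\eta(\xi)\ge\sum_{j=1}^{2m}Ev_j^2\log\frac{Ev_j^2}{\sigma^2}\ge V\log\frac V{2m\sigma^2}.
$$
Finally, $\log x\ge1-1/x$ gives
$$
\log\frac V{2m\sigma^2}=\log\frac m{8V}+2\log\frac{2V}{m\sigma}\ge\log\frac mV+2-\log8-\frac{m\sigma}V .
$$
Since $2-\log8>-0.08$ and $E\,G(\xi)=E\,\eta(\xi)+\sigma$, the result follows.
\end{proof}

The third lemma compares $G$ with $g$. Put $t_0=\Phi^{-1}(0.9)$. We use the values $\lambda(t_0)=2.3025\ldots$, $h(t_0)=10\,g(0.1)=1.7549\ldots$, $\eta(0.1)=0.3250\ldots$ and $2h(0)=1.5957\ldots$.

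\begin{lemma}\label{compare}
Let $\ell\ge t_0$, $\varepsilon=\bPhi(\ell)$ and $\kappa=\{\lambda(\ell)+2.4\}/h(\ell)$. Then $G\le\kappa g$ on $[\varepsilon,1-\varepsilon]$, and $G\le\kappa g+\varepsilon/e$ on $[0,1]$.
\end{lemma}

\begin{proof}
By symmetry it is enough to consider $u=\bPhi(t)$ with $t\ge0$. Since $h'<1$, the function $2\lambda-h^2$ is increasing, and it exceeds $1.52$ at $t_0$. Thus
$$
\kappa\ge\frac{h(\ell)}2+\frac{3.16}{h(\ell)}\ge6.32^{1/2}>2.5 .
$$

Suppose first that $0.1\le u\le1/2$. The ratio $g(u)/\{u(1-u)\}=h(t)+h(-t)$ increases with $t\ge0$, because $h$ is convex. In particular $u(1-u)\le0.63\,g(u)$. Let $\Delta=1.86\,g-\eta$. As $g''=-1/g$, we have $g(u)\Delta''(u)=h(t)+h(-t)-1.86$. So $\Delta$ is convex on some interval $[0,u_0]$ and concave on $[u_0,1/2]$. On the second interval it is non-decreasing, since $\Delta'(1/2)=0$. Together with $\Delta(0)=0$ and $\Delta(0.1)>0$, this gives $\Delta\ge0$ on $[0.1,1/2]$. Hence $G(u)\le2.49\,g(u)\le\kappa g(u)$.

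For smaller $u$ we use $G(u)\le u\{\log(1/u)+2\}$, that is, $G(u)/g(u)\le\{\lambda(t)+2\}/h(t)$. The derivative of $h$ with respect to $\lambda$ is $h(t)-t$, so $h$ is a concave function of $\lambda$. The sublevel sets of $(\lambda+2)/h$ are therefore intervals, and its maximum on $[t_0,\ell]$ is attained at an endpoint. It is below $2.5$ at $t_0$ and below $\kappa$ at $\ell$. This settles $\varepsilon\le u\le0.1$.

If $u<\varepsilon$, then $g(u)\ge uh(\ell)$, so $G(u)\le u\{\lambda(\ell)+2\}+u\log(\varepsilon/u)\le\kappa g(u)+\varepsilon/e$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{threshold}]
For a scalar $a\ge0$, put $\gamma(a)=\pr(Z-a\mathbf 1\in B)$. By Lemma \ref{equal} and the inequality $\bPhi\le-\log\Phi$, it suffices to prove
\begin{equation}\label{goal}
\gamma(a)\le\tfrac34\,m\bPhi(L+a)\,\gamma(0).
\end{equation}
We may assume that $\gamma(0)>0$, so that $0<\gamma(a)\le0.1$. Let $\mu=m\bPhi(L)=m(1-10^{-1/m})$. This increases with $m$ to $\log10<2.31$. It exceeds $4/3$ for $m\ge2$ and $2.18$ for $m\ge22$. Also, $L<t_0$ for $m\le21$ and $L>t_0$ for $m\ge22$.

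If $m=1$, a non-empty $B$ contains $[L,\infty)$, which has probability $0.9$. This case therefore does not arise.

Let $2\le m\le21$, and write $\gamma(0)=\bPhi(z)$, so that $z\ge t_0>L$. Every point within Euclidean distance $a$ of $B+a\mathbf 1$ lies in $B$. The Gaussian isoperimetric inequality \citep{borell1975} states that enlarging a set by distance $a$ increases the normal quantile of its probability by at least $a$. Thus $\gamma(a)\le\bPhi(z+a)$. Since $h$ is increasing,
$$
\frac{\gamma(a)}{\gamma(0)}\le\frac{\bPhi(z+a)}{\bPhi(z)}\le\frac{\bPhi(L+a)}{\bPhi(L)}=\frac{m\bPhi(L+a)}{\mu},
$$
and \eqref{goal} follows.

Let $m\ge22$. Put $\ell=L+a$, take $\varepsilon$ and $\kappa$ as in Lemma \ref{compare}, and write $\gamma=\gamma(a)$ and $V=\gamma(1-\gamma)$. Given $Z_2,\ldots,Z_m$, the event $\{Z-a\mathbf 1\in B\}$ agrees up to a null set with $\{Z_1-a>\tau\}$ for some threshold $\tau$. Since membership of $z$ in $B$ depends only on $z\wedge L$, either $\tau\le L$ or $\tau=\infty$. The conditional probability $\xi=\bPhi(\tau+a)$ therefore lies in $\{0\}\cup[\varepsilon,1]$.

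The probability of $B$ is a smooth function of the $m$ shifts, and its partial derivative in the first shift is $-E\varphi(\tau+a)=-Eg(\xi)$. By symmetry, $-\gamma'=mEg(\xi)$. Since $E\xi=\gamma$, Markov's inequality gives $\pr(\xi>1-\varepsilon)\le\gamma/0.9\le V/0.81$. Apply Lemma \ref{entropy} with $U_i=\bPhi(Z_i)$, followed by Lemma \ref{compare}. As $0.81e>2$, we obtain
\begin{equation}\label{ode}
V\{\log(m/V)-0.08\}\le mE\,G(\xi)\le-\kappa\gamma'+\tfrac12m\varepsilon V .
\end{equation}

Define $\omega(a)=\log\{m\varepsilon(1-\gamma)/\gamma\}$. Then $\omega'=-\gamma'/V-h(\ell)$ and $\log(m/V)\ge\omega+\lambda(\ell)$. Substituting in \eqref{ode},
$$
\omega'\ge h(\ell)\,\frac{\omega-2.48-m\varepsilon/2}{\lambda(\ell)+2.4}.
$$
We have $h(\ell)\varepsilon=\varphi(\ell)$ and $\lambda(\ell)+2.4>4.7$. So, as long as $\omega\ge2.48$, we have $\omega'\ge-m\varphi(L+a)/9.4$, and $\omega$ can fall below its initial value by at most $\mu/9.4<1/4$. Since $\omega(0)\ge\log(9\mu)>2.97$, the value $2.48$ is never reached, and $\omega(a)\ge\omega(0)-1/4$ for all $a\ge0$. Consequently,
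$$
\gamma(a)\le m\varepsilon\,e^{-\omega(a)}\le\frac{e^{1/4}\,m\varepsilon\,\gamma(0)}{\mu\{1-\gamma(0)\}}\le\frac{e^{1/4}}{2.18\times0.9}\,m\varepsilon\,\gamma(0)<\tfrac34\,m\varepsilon\,\gamma(0),
$$
which is \eqref{goal}.
\end{proof}

\end{document}
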